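\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTSP}{\textbf{LTSP}\xspace}
\newcommand{\LTSPR}{\textbf{LTSP-R}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{The Weighted Linear Tape Scheduling Problem:\\ NP-Completeness without Release Times\\ and a Linear-Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic tapes are read sequentially, so the order in which files are retrieved determines how long users wait. The Linear Tape Scheduling Problem (\LTSP) asks for the order that minimizes the total response time on a single track. We study its weighted form, in which the number of requests for each file is written in binary. Cardonha and Villa Real proved that this problem is NP-complete if requests have release times, and they conjectured that \LTSP is hard without them. Later work gave algorithms that are polynomial in the total number of requests, which left the weighted problem open. We prove that it is weakly NP-complete even when all requests are available at time zero. For the same setting, we compute a $(1+\eps)$-approximate schedule for $n$ files on a tape of length $m$ with $O(n\log(1/\eps)+\eps^{-18}\log m)$ arithmetic operations. The best ratio previously known in linear time was~3. We also solve the problem exactly with $O(n^4m)$ operations, and with $O(n^5)$ operations if all files have the same size, whatever the weights.
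\end{abstract}

\section{Introduction}

A magnetic tape stores its files one after the other, and a file can be read only by passing over it from left to right. When many files are requested, the drive faces a choice at each of them while it rewinds. It can stop and read the file, which delays all other pending requests, or it can leave the file for a later pass. The Linear Tape Scheduling Problem (\LTSP) consists of making these choices so that the sum of the response times is as small as possible.

We keep the assumptions of \citet{CV18}: the tape has one track, its speed is constant, and there are only read requests. A file may be requested many times. Its number of requests acts as a \emph{weight}, which can also express a priority or an access probability. Weights and file sizes are written in binary throughout this article.

\citet{CV18} obtained three kinds of results for the offline problem. They gave 3-approximation algorithms. They solved the case in which all files have the same size and at most one request. Finally, they proved that the extension \LTSPR with release times is NP-complete, and they conjectured that \LTSP itself is NP-hard. Their reduction turns the values of a Knapsack instance into numbers of requests, so it too concerns binary weights. If requests are instead listed one by one, \LTSP is solvable in polynomial time \citep{HSS22}. To our knowledge, its complexity with binary weights has remained open.

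In this article we strengthen all three results. Below, $n$ is the number of files, $m$ is the length of the tape, and all requests are available at time zero.
\begin{itemize}
\item A $(1+\eps)$-approximate schedule can be found with $O(n\log(1/\eps)+\eps^{-18}\log m)$ arithmetic operations (Theorem~\ref{thm:scheme}). For fixed $\eps$, this is linear in the length of the input. The earlier approximation scheme, due to \citet{CCV21}, takes at least cubic time.
\item An optimal schedule can be found with $O(n^3\min\{nm,n^{2\rho}\})$ operations, where $\rho$ is the number of distinct file sizes (Theorem~\ref{thm:exact}). This bound does not depend on the weights.
\item \LTSP with binary weights is NP-complete (Theorem~\ref{thm:hard}). This is our main result. It removes the release times from the hardness theorem of \citet{CV18}, and it proves their conjecture in the encoding which that theorem uses.
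\end{itemize}
Together with the algorithm of \citet{HSS22}, this shows that \LTSP is polynomial if either the weights or the sizes are written in unary, and NP-complete if both are written in binary.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} fixes the model and the notation. The results are proved in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Related work}\label{sec:related}

\LTSP was introduced by \citet{CV16} and studied further by \citet{CV18}. These papers describe schedules by \emph{mini-batches}, which are excursions to the right made during the rewind. Reading each requested file in its own mini-batch takes linear time to plan and has ratio exactly~3. No better ratio is proved for the refinements of this rule.

The closest works are those of \citet{HSS22} and \citet{CCV21}, who independently found exact dynamic programs. The first runs in time $O(n^3W)$, where $W$ is the total weight, and it allows a penalty for changes of direction, which we do not consider. Its authors point out that the bound is polynomial because their input lists the requests individually. The second runs in time $O(n^4)$ for weights in $\{0,1\}$. \citet{CCV21} also study a stochastic variant, in which the weights are probabilities. They present a fully polynomial-time approximation scheme for it, which scales the weights and then runs the dynamic program on all intervals of files. Our recurrence in Proposition~\ref{prop:dp} extends that of \citet{HSS22} from files to groups of files. We evaluate it on piecewise linear functions, instead of tabulating it for each value of the pending weight.

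\LTSP resembles the Traveling Repairman Problem, which is polynomial on a line \citep{Afrati86}. That problem has approximation schemes on trees and in Euclidean spaces \citep{Sitters13,SD26}. These results concern point requests in symmetric metrics, but we borrow from \citet{Sitters13} the idea of returning to the origin at geometrically spaced, suitably shifted scales. \LTSP is also a special case of the Dial-a-Ride Problem on a line, which is NP-hard for the sum of completion times \citep{Paepe04}. That proof uses overlapping rides, and files never overlap.

Two other ingredients are classical. We round costs as in the approximation scheme of \citet{IK75} for Knapsack. Our reduction encodes Subset Sum by a quadratic form $\sum_{j<i}a_ia_jx_ix_j$, a device familiar from half-product minimization \citep{BB98}. The new step is a group of five files that makes this form appear on a tape.

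\section{Problem description}\label{sec:problem}

The tape is the interval $[0,m]$, with $m\ge2$, and it is divided into $n$ consecutive files. File $f$ occupies $[l(f),r(f)]$. It has an integer \emph{size} $s(f)=r(f)-l(f)\ge1$, an integer \emph{weight} $w(f)\ge0$, and a \emph{depth} $d(f)=m-l(f)$. It is \emph{requested} if $w(f)>0$. For a set $X$ of files, $s(X)$ and $w(X)$ denote its total size and weight.

The head is at position $m$ at time 0 and moves at unit speed. It reads $f$ by going from $l(f)$ to $r(f)$ without interruption. A \emph{schedule} is a trajectory that reads all requested files. The \emph{response time} $C(f)$ is the time at which the first read of $f$ begins, so $C(f)\ge d(f)$.

\begin{definition}[Linear Tape Scheduling Problem (\LTSP)]
Given the sizes and weights of the files in binary, find a schedule that minimizes $v=\sum_f w(f)C(f)$, where the sum is over requested files. The minimum is denoted by $\OPT$. The decision version asks whether $\OPT$ is at most a given integer.
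\end{definition}

In \LTSPR, requests also have release times, before which they cannot be serviced.

Our algorithms output the order in which the requested files are first read. Moving directly from each file to the next in this order increases no response time. Running times count arithmetic operations and comparisons on numbers of polynomial length.

\section{Theoretical results and algorithms}\label{sec:theory}

A \emph{mini-batch} $\beta=(f,f')$ is the run of consecutive files from $f$ to $f'$. Its ends $l(\beta)$ and $r(\beta)$, its size $s(\beta)$ and its depth $d(\beta)$ are defined as for files. It is \emph{atomic} if $f=f'$.

Let $\cB$ be a set of mini-batches that have distinct left ends and cover all requested files. It defines the following schedule: the head moves to the left, and on reaching $l(\beta)$ for some $\beta\in\cB$ it goes to $r(\beta)$ and back. A file $f$ is \emph{serviced} by the mini-batch $\beta(f)$ that has the rightmost left end among those containing $f$. Let $\Lambda(x)$ be the total size of the mini-batches whose left end is greater than $x$. With $\beta=\beta(f)$, we have
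\begin{equation}\label{eq:C}
C(f)=d(\beta)+2\Lambda(l(\beta))+l(f)-l(\beta)=d(f)+2e(f),
\end{equation}
where the \emph{excess} of $f$ is
\begin{equation}\label{eq:e}
e(f)=l(f)-l(\beta)+\Lambda(l(\beta)).
\end{equation}

\subsection{Structural results}

We call $\cB$ \emph{canonical} if the first and last files of each $\beta\in\cB$ are requested and are serviced by $\beta$. The next fact is known, and we prove it in the form that we need.

\begin{proposition}[cf.\ \citealp{CV18,HSS22}]\label{prop:canonical}
Some optimal schedule is defined by a canonical set of mini-batches.
\end{proposition}
\begin{proof}
Take an optimal schedule and list the requested files in the order of their first reads. Let $g_1,g_2,\dots$ be the files that lie to the left of all their predecessors in the list. Let $G_i$ consist of $g_i$ and the files that follow it in the list before $g_{i+1}$. Let $\beta_i$ run from $g_i$ to the rightmost file of $G_i$; it contains $G_i$. The head visits $r(\beta_i)$ between times $C(g_i)$ and $C(g_{i+1})$, so
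\[
C(g_1)\ge d(g_1),\qquad C(g_{i+1})\ge C(g_i)+2s(\beta_i)+l(g_i)-l(g_{i+1}).
\]
By induction, the schedule defined by $\{\beta_1,\beta_2,\dots\}$ starts $\beta_i$ no later than $C(g_i)$. Since $C(f)\ge C(g_i)+l(f)-l(g_i)$ for $f\in G_i$, this schedule is also optimal. Now cut each $\beta_i$ back to the rightmost requested file that it services. No response time increases, and the set becomes canonical.
\end{proof}

Both of our algorithms work with a coarser description of schedules. Suppose that a run of consecutive files contains all requested files and is divided into \emph{cells} $1,\dots,N$ of consecutive files, numbered from left to right. Let $l_i$, $s_i$, $w_i$ and $d_i=m-l_i$ be the left end, size, weight and depth of cell $i$. Put $s_{a,b}=s_a+\dots+s_b$ and $w_{a,b}=w_a+\dots+w_b$.

A \emph{plan} consists of a set $\cI$ of intervals of cells, which includes the \emph{root} $[1,N]$, and a subset $X_i$ of the files of each cell $i$. The intervals stand for mini-batches, and the files of $X_i$ are to be read in atomic mini-batches. For a file $f$ of cell $i$, let $\alpha(f)=i$ if $f\in X_i$. Otherwise, let $\alpha(f)$ be the largest $a$ such that some $[a,b]\in\cI$ contains $i$. Define
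\begin{align*}
L(j)&=\sum_{[a,b]\in\cI:\,a>j}s_{a,b}+\sum_{a>j}s(X_a),\\
\hat e(f)&=l_i-l_{\alpha(f)}+L(\alpha(f)),\qquad \hat C(f)=d_i+2\hat e(f).
\end{align*}
The expression $l_i-l_a+L(a)$ is nonincreasing in $a$, and $\hat C(f)\ge d_{\alpha(f)}\ge d_i$. The \emph{estimated cost} of the plan is
\[
\hat v=\sum_f w(f)\hat C(f)=V+2\hat E,\qquad\text{where } V=\sum_i w_id_i\text{ and }\hat E=\sum_f w(f)\hat e(f).
\]
A plan is \emph{tidy} if its intervals have distinct starts, any two of them are disjoint or nested, and $X_a=\emptyset$ whenever an interval starts at $a$.

\begin{proposition}\label{prop:tidy}
\emph{(a)} Every plan can be made tidy without increasing $\hat v$ or enlarging any $X_i$.

\emph{(b)} A tidy plan yields a schedule with $C(f)\le\hat C(f)+2s_i$ for every file $f$ of cell $i$. If $f$ is the only file of its cell, then $C(f)=\hat C(f)$.
\end{proposition}
\begin{proof}
(a) Apply the following steps as long as possible. Of two intervals with the same start, delete the shorter. If $[a,b],[a',b']\in\cI$ and $a<a'\le b<b'$, replace $[a,b]$ by $[a,a'-1]$. If an interval starts at $a$ and $X_a\ne\emptyset$, empty $X_a$. Each step shrinks the plan, keeps the root, changes no $\alpha(f)$ and increases no $L(j)$.

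(b) Take one mini-batch for each interval and one atomic mini-batch for each file of $\bigcup_iX_i$. Their left ends are distinct. If $f\notin X_i$, then $\beta(f)$ starts at $l_{\alpha(f)}$, and $\Lambda(l_{\alpha(f)})=L(\alpha(f))$ because $X_{\alpha(f)}=\emptyset$. Hence $C(f)=\hat C(f)+l(f)-l_i$. If $f\in X_i$, then $d(f)\le d_i$, and $e(f)$ equals $L(i)$ plus the size of the files of $X_i$ to the right of $f$. Both claims follow.
\end{proof}

Suppose now that each cell $i$ has a \emph{menu} $\cX_i$ of allowed sets $X_i$, with $\emptyset\in\cX_i$. For $a\le b$ and real $k\ge0$, let $F_{a,b}(k)$ be the minimum of $\hat E+kL(a)$ over all tidy plans that obey the menus and are defined on the cells $a,\dots,b$ alone, with root $[a,b]$. The parameter $k$ represents the weight that is waiting outside these cells.

\begin{proposition}\label{prop:dp}
We have $F_{a,a}=0$. For $a<b$, the value $F_{a,b}(k)$ is the least of the quantities
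\begin{align}
&F_{a,b-1}(k+y)+y(l_b-l_a)+s(X)(k+y+w_{a,b-1}), &&X\in\cX_b,\ y=w_b-w(X),\label{eq:dp1}\\
&F_{a,j-1}(k)+F_{j,b}(k+w_{a,j-1})+s_{j,b}(k+w_{a,j-1}), &&a<j\le b.\label{eq:dp2}
\end{align}
\end{proposition}
\begin{proof}
The case $a=b$ is immediate. Suppose that the root is the only interval containing $b$. The plan then consists of a set $X=X_b$ and an arbitrary tidy plan on $a,\dots,b-1$. Let $\lambda$ be the value of $L(a)$ in the smaller plan. In the whole plan, $L(a)=\lambda+s(X)$, and $\hat e$ is larger by $s(X)$ for all files of cells $a,\dots,b-1$. The files of $X$ have $\hat e=0$. The other files of cell $b$ have total weight $y$ and $\hat e=l_b-l_a+\lambda+s(X)$. Summing gives~\eqref{eq:dp1}.

Otherwise, let $[j,b]$ be the longest interval, other than the root, that contains $b$. Every other non-root interval lies in $[a,j-1]$ or in $[j,b]$. The plan therefore consists of arbitrary tidy plans on these two ranges. Let $\lambda$ and $\lambda'$ be their values of $L(a)$ and $L(j)$. In the whole plan, $L(a)=\lambda+\lambda'+s_{j,b}$. The value of $\hat e$ is larger by $\lambda'+s_{j,b}$ in the left range and is unchanged in the right range. This gives~\eqref{eq:dp2}.
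\end{proof}

Each plan corresponds to a line $k\mapsto\hat E+kL(a)$ with nonnegative coefficients, and $F_{a,b}$ is the lower envelope of these lines on $k\ge0$. We store an envelope as a list of lines sorted by slope. Shifting the argument, adding two envelopes, and taking the minimum of two envelopes all take time linear in the lengths of the lists. Every line obtained from~\eqref{eq:dp1} or~\eqref{eq:dp2} is the line of a plan, which can be recovered by keeping pointers.

\subsection{Algorithms and approximability}

\begin{theorem}\label{thm:scheme}
For every $\eps\in(0,1/2]$, a schedule for \LTSP of cost at most $(1+\eps)\OPT$ can be computed with $O(n\log(1/\eps)+\eps^{-18}\log m)$ operations.
\end{theorem}

We assume that $1/\eps$ is an integer and obtain the ratio $1+O(\eps)$; dividing $\eps$ by a constant then gives the theorem. Put $h=\eps^{-2}$. A \emph{segment} is a run $\cS$ of consecutive files whose depths all lie in $(2^{-h}\theta,\theta]$ for some $\theta$. The next three lemmas treat the case in which one segment $\cS$ contains all requested files, and at least one file is requested.

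We divide $\cS$ into cells from left to right. The cell that begins with $f$ is the longest run in $\cS$ of size at most $\eps^2d(f)$, or $f$ alone if $s(f)>\eps^2d(f)$. Thus
\begin{equation}\label{eq:narrow}
s_i\le\eps^2d_i\quad\text{for every cell $i$ with more than one file.}
\end{equation}
Moreover, $s_i+s_{i+1}>\eps^2d_i$, so $d_{i+2}<(1-\eps^2)d_i$. Since $d_N>2^{-h}d_1$, there are $N=O(\eps^{-4})$ cells.

\begin{lemma}\label{lem:align}
Some plan has $\hat v\le(1+4\eps)\OPT$.
\end{lemma}
\begin{proof}
Let $\cB$ be canonical and optimal. All its mini-batches lie in $\cS$. Call $\beta\in\cB$ \emph{short} if $s(\beta)\le\eps d(\beta)$, and \emph{long} otherwise. Let $\cI$ consist of the root and, for each long $\beta$, the interval of the cells that contain files of $\beta$. Let $X_i$ consist of the files of cell $i$ that belong to some short mini-batch.

Let $\beta\in\cB$ start in cell $a$. Every cell $i\ge a$ with more than one file has $s_i\le\frac43\eps^2d(\beta)$. For $i>a$, this follows from~\eqref{eq:narrow} and $d_i\le d(\beta)$. For $i=a$, it follows from~\eqref{eq:narrow} and $(1-\eps^2)d_a\le d(\beta)$. A mini-batch cannot begin or end in the interior of a cell with one file. Consequently,
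\begin{equation}\label{eq:shift}
l(\beta)-l_a\le\tfrac43\eps^2d(\beta),
\end{equation}
and if $\beta$ is long, its interval has size at most $s(\beta)+\frac83\eps^2d(\beta)\le(1+3\eps)s(\beta)$.

Now let $f$ be a requested file of cell $i$, let $\beta=\beta(f)$ start in cell $a$, and write $\Lambda=\Lambda(l(\beta))$. Either $\beta$ is long or $f\in X_i$, so $\alpha(f)\ge a$. We bound $L(a)$. An interval that starts after cell $a$ comes from a long mini-batch counted in $\Lambda$. A file of $X_j$ with $j>a$ belongs to a short mini-batch $\beta'$ that is either counted in $\Lambda$ or has $l(\beta')\le l(\beta)$. In the second case,
\[
m-r(\beta')\ge(1-\eps)d(\beta')\ge(1-\eps)d(\beta),
\]
so the file lies within $[l(\beta),\,l(\beta)+\eps d(\beta)]$. Hence $L(a)\le(1+3\eps)\Lambda+\eps d(\beta)$. Using~\eqref{eq:C} and~\eqref{eq:shift}, we get
\[
\hat C(f)\le m+l_i-2l_a+2L(a)\le C(f)+6\eps\Lambda+\left(2\eps+\tfrac83\eps^2\right)d(\beta).
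\]
This is at most $(1+4\eps)C(f)$, because $C(f)\ge d(\beta)+2\Lambda$ and $\eps\le1/2$.
\end{proof}

Next, we restrict the sets $X_i$. Order the files of cell $i$ by nonincreasing $w(f)/s(f)$, breaking ties by position. The menu $\cX_i$ contains, for each $t=0,1,\dots,1/\eps$, the longest prefix of this order that has size at most $t\eps s_i$.

\begin{lemma}\label{lem:menu}
Some tidy plan obeys these menus and has $\hat v\le(1+2\eps)(1+4\eps)\OPT$.
\end{lemma}
\begin{proof}
Make the plan of Lemma~\ref{lem:align} tidy. Consider a cell $i$ at which no interval starts, and vary $X_i$ while the rest of the plan stays fixed. Put $x=s(X_i)$ and $y=w_i-w(X_i)$. The files of $X_i$ have $\hat e=L(i)$, which does not depend on $X_i$. The other files of the cell have $\hat e=L(i)+\tau+x$ for a constant $\tau\ge0$. For a file of another cell, $\hat e$ is either a constant or a constant plus $x$. Therefore
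\[
\hat E=\text{constant}+\kappa x+\tau y+xy
\]
for a constant $\kappa$. This expression is nondecreasing in $y$.

Allow the last file of a prefix to be taken fractionally. The fractional prefix of size $x$ has weight at least $w(X_i)$, so replacing $X_i$ by it does not increase the expression. Its point $(x,y)$ lies on the line segment between the points of two consecutive ordinary prefixes. Along this line segment $x$ increases and $y$ does not, so the expression is concave. One of the two prefixes is thus at least as good as $X_i$. Treating the cells in turn, we may assume that every $X_i$ is a prefix.

Replace each $X_i$ by the menu entry with $t=\lceil s(X_i)/(\eps s_i)\rceil$. This entry contains $X_i$ and is larger by at most $\eps s_i$. Empty sets remain empty, so the plan stays tidy. No $\alpha(f)$ decreases, and each $L(a)$ grows by at most $\eps d_a$. Hence $\hat C(f)$ grows by at most $2\eps d_{\alpha(f)}\le2\eps\hat C(f)$, where both sides refer to the plan before the replacement.
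\end{proof}

\begin{lemma}\label{lem:segment}
A schedule of cost $(1+O(\eps))\OPT$ that never goes to the left of $\cS$ can be computed with $O(|\cS|\log(1/\eps)+\eps^{-18})$ operations.
\end{lemma}
\begin{proof}
The menus can be found without sorting. Split the files of a cell at the median of their order by linear-time selection \citep{BFPRT73}. Recurse only into those parts whose range of cumulative sizes contains one of the values $t\eps s_i$. Each level has $O(1/\eps)$ such parts, so the work decreases geometrically after $O(\log(1/\eps))$ levels. All cells together take $O(|\cS|\log(1/\eps)+N/\eps)$ operations.

The plan with intervals $[1,N],[2,2],\dots,[N,N]$ and all $X_i$ empty has $\hat e(f)=L(i)\le d_i$ for $f$ in cell $i$. Hence $F_{1,N}(0)\le V$. Put $\mu=\eps V/N$. We evaluate the recurrence of Proposition~\ref{prop:dp} in order of increasing $b-a$, and we thin each envelope as soon as it is computed. To do so, we discard the lines with intercept above $2V$. Then, for each integer $t$, we keep only a line of least slope among those with intercept in $[t\mu,(t+1)\mu)$. The resulting envelope $\tilde F_{a,b}$ has $O(N/\eps)$ lines; it is $+\infty$ if no line remains. We claim that
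\[
\tilde F_{a,b}(k)\le F_{a,b}(k)+(b-a)\mu\qquad\text{whenever } F_{a,b}(k)\le V.
\]
This is clear for $a=b$. For $a<b$, take the quantity in~\eqref{eq:dp1} or~\eqref{eq:dp2} that attains $F_{a,b}(k)$. Its terms are nonnegative, so the induction hypothesis applies to the values of $F$ in it. Their errors sum to at most $(b-a-1)\mu$. Before thinning, some line therefore has value at most $F_{a,b}(k)+(b-a-1)\mu\le2V$ at $k$, and so its intercept is at most $2V$. Thinning keeps a line whose slope is no larger and whose intercept is larger by less than $\mu$. This proves the claim.

The line that attains $\tilde F_{1,N}(0)$ gives a tidy plan with
\[
\hat v\le V+2F_{1,N}(0)+2\eps V\le(1+2\eps)^2(1+4\eps)\OPT,
\]
by Lemma~\ref{lem:menu}. By Proposition~\ref{prop:tidy}(b) and~\eqref{eq:narrow}, its schedule costs at most $(1+2\eps^2)\hat v$.

There are $O(\eps^{-8})$ pairs $(a,b)$. Each has $O(N+1/\eps)=O(\eps^{-4})$ candidate envelopes with $O(\eps^{-5})$ lines each. Merging them in a balanced way takes $O(\eps^{-17}\log(1/\eps))$ operations in total. The reading order is obtained in $O(|\cS|+N^2)$ further operations by grouping the files according to $\alpha(f)$.
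\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
For an offset $\xi\in\{0,\dots,h-1\}$, let $\theta_j=2^{jh+\xi}$ for $j\ge0$, and put
\[
\Pi_\xi=\sum_{j\ge0}\theta_j\,w(\{f:d(f)>\theta_j\}).
\]
The powers $1,2,4,\dots$ that are smaller than $d(f)$ sum to at most $2d(f)$. Hence $\sum_\xi\Pi_\xi\le2\sum_fw(f)d(f)\le2\,\OPT$. One pass over the files and the powers of two computes all $\Pi_\xi$ with $O(n+\log m+h)$ operations. We choose the offset that minimizes $\Pi_\xi$, so $\Pi_\xi\le2\eps^2\OPT$.

Let $\cS_0$ consist of the files with $d(f)\le\theta_0$. For $j\ge1$, let $\cS_j$ consist of those with $\theta_{j-1}<d(f)\le\theta_j$. These sets are segments, and $O(\log m)$ of them contain requested files; we ignore the others. Let $\OPT_j$ be the optimum when all weights outside $\cS_j$ are set to zero. An optimal schedule for the whole instance is feasible for each of these instances, so $\sum_j\OPT_j\le\OPT$.

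Apply Lemma~\ref{lem:segment} to each of them, and turn the $j$th schedule into a round trip as follows. Follow it until it ends or time $\theta_j/\eps$ is reached, and complete any read in progress. Then move to the left end of $\cS_j$ and sweep right to position $m$. The round trip lasts at most $\theta_j/\eps+3\theta_j\le3\theta_j/\eps$. Only response times of at least $\theta_j/\eps$ are affected, so each grows by a factor of at most $1+3\eps$.

Execute the round trips in order of increasing $j$. The $j$th trip delays only files of depth greater than $\theta_j$. The total cost is thus at most
\[
(1+O(\eps))\sum_j\OPT_j+\frac{3\Pi_\xi}{\eps}\le(1+O(\eps))\OPT.
\]
Summing the bound of Lemma~\ref{lem:segment} over the segments gives the running time.
\end{proof}

\subsection{Tractable scenarios}

Without thinning, the recurrence gives an exact algorithm whose number of operations can be bounded in terms of the file sizes alone.

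\begin{theorem}\label{thm:exact}
If the files have $\rho$ distinct sizes, \LTSP can be solved exactly, for arbitrary weights, with $O(n^3\min\{nm,n^{2\rho}\})$ operations. In particular, $O(n^5)$ operations suffice if all files have the same size.
\end{theorem}
\begin{proof}
Let each file be a cell with menu $\{\emptyset\}$. An optimal canonical set of mini-batches, together with the root, forms a plan with $\hat v=\OPT$. By Proposition~\ref{prop:tidy}, it follows that $V+2F_{1,n}(0)=\OPT$ and that a plan attaining $F_{1,n}(0)$ yields an optimal schedule.

The slope of every line that arises is the total size of at most $n-1$ intervals. It is therefore one of the $nm$ integers in $[0,nm)$. It is also a sum of fewer than $n^2$ file sizes, so it takes at most $n^{2\rho}$ values. An envelope needs only one line of each slope. Hence every envelope, including the partial minima formed while evaluating the recurrence, has at most $\min\{nm,n^{2\rho}\}$ lines. Proposition~\ref{prop:dp} requires $O(n^3)$ linear-time operations on envelopes.
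\end{proof}

\subsection{On the hardness of \LTSP}

The reduction of \citet{CV18} uses a release time as a budget for the total size of the mini-batches. Without release times there is no budget, and the difficulty must come from the interaction between decisions. A file left for the final sweep has to wait for all mini-batches to its left, which makes the objective quadratic.

Usually, a longer execution of mini-batches leaves fewer files behind. We need the opposite behavior. We build a group of five files with exactly two best configurations, where the one that leaves a file behind is also the one that takes longer. The quadratic term then has the sign needed to encode Subset Sum.

\begin{theorem}\label{thm:hard}
With sizes and weights in binary, the decision version of \LTSP is NP-complete.
\end{theorem}
\begin{proof}
A canonical set of mini-batches is a certificate, so the problem is in NP. Let positive integers $a_1,\dots,a_q$ and $T$ form an instance of Subset Sum. The question is whether $\sum_ia_ix_i=T$ for some $x\in\{0,1\}^q$. Put
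\[
A_i=a_1+\dots+a_i,\qquad K_i=13^{i-1},\qquad \Phi^*=62\sum_{i=1}^qK_ia_i.
\]

The tape begins with a file $D$ of size 1. For $i=1,\dots,q$, there follows an unrequested \emph{spacer} of size $\Phi^*+1$, and then \emph{gadget} $i$, which consists of the files $P_i,Q_i,R_i,Z_i,S_i$ in this order. Thus $n=6q+1$. The weights have the form $w(f)=Mp(f)+u(f)$, with a primary part $p$ and a secondary part $u$. We set $p(D)=1$ and $u(D)=0$, and both parts are zero on spacers. For the gadgets, the values are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$f$ & $P_i$ & $Q_i$ & $R_i$ & $Z_i$ & $S_i$\\
\midrule
$s(f)$ & $3a_i$ & $2a_i$ & $14a_i$ & $a_i$ & $2a_i$\\
$p(f)$ & $5K_i$ & $5K_i$ & $K_i$ & $0$ & $K_i$\\
$u(f)$ & $-c_i$ & $c_i$ & $0$ & $10a_i$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The sizes determine all positions, and we then define
\[
c_i=2l(P_i)+46A_i-a_i+2T,\qquad H=nm\sum_f|u(f)|,\qquad M=2H+1.
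\]
All these numbers have polynomial length. Since $0<c_i<M$, every file except the spacers has positive weight. Gadget $i$ has primary weight $12K_i$, so the total primary weight to its left is exactly $K_i$.

For a canonical set $\cB$, let $\Phi(\cB)=\sum_fp(f)e(f)$ and $U(\cB)=\sum_fu(f)e(f)$, with sums over requested files. By~\eqref{eq:C},
\begin{equation}\label{eq:split}
v(\cB)=\sum_fw(f)d(f)+2\bigl(M\Phi(\cB)+U(\cB)\bigr).
\end{equation}
By~\eqref{eq:e} we have $0\le e(f)\le nm$, and so $|U(\cB)|\le H$. Since $\Phi$ is an integer and $M>2H$, an optimal canonical set minimizes $\Phi$.

For $x\in\{0,1\}^q$, define a canonical set $\cB_x$ as follows. In gadget $i$, it has the mini-batches
\[
(P_i,S_i)\quad\text{if }x_i=0,\qquad\qquad (P_i,R_i),\ (Q_i,Q_i),\ (S_i,S_i)\quad\text{if }x_i=1.
\]
Their total size is $(22+x_i)a_i$, and they leave $Z_i$ unread exactly when $x_i=1$. One more mini-batch runs from $D$ to the rightmost $Z_i$ with $x_i=1$; it is $(D,D)$ if $x=0$.

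\begin{lemma}\label{lem:primary}
Every canonical set $\cB$ has $\Phi(\cB)\ge\Phi^*$, with equality if and only if $\cB=\cB_x$ for some $x$.
\end{lemma}
\begin{proof}
Call $f$ \emph{heavy} if $p(f)>0$. Every mini-batch of $\cB$ starts at $D$ or in a gadget. If a heavy file $f$ of a gadget is serviced by a mini-batch that starts outside that gadget, then $e(f)>\Phi^*$ because of the spacer. If a mini-batch starts in a gadget and extends beyond it, then it contains a spacer, and $e(D)>\Phi^*$. In both cases $\Phi(\cB)>\Phi^*$. We may therefore assume that neither case occurs, as is true for all $\cB_x$.

Let $a_i\lambda_i$ be the total size of the mini-batches that start in gadget $i$. Then $e(D)=\sum_ja_j\lambda_j$. A heavy file $f$ of gadget $i$ has
\[
e(f)=a_i\bar e(f)+\sum_{j>i}a_j\lambda_j,
\]
where $\bar e(f)$ is the excess computed within the gadget alone, with lengths divided by $a_i$. Since the primary weight to the left of gadget $j$ is $K_j$, we get
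\[
\Phi(\cB)=\sum_iK_ia_i\varphi_i,\qquad \varphi_i=5\bar e(P_i)+5\bar e(Q_i)+\bar e(R_i)+\bar e(S_i)+\lambda_i.
\]

Fix a gadget and drop its index. Its files $P,Q,R,Z,S$ begin at offsets $0,3,5,19,20$, and it ends at offset 22. Some mini-batch $\beta$ starts at $P$. If $\beta$ does not service $R$, then a mini-batch of size at least 14 is executed before $\beta$, and $\varphi\ge5\cdot14>62$.

Suppose that $\beta$ services $R$. No other mini-batch of the gadget then contains $R$, so each of them is $(Q,Q)$ or lies within $\{Z,S\}$. Let $y=1$ if $(Q,Q)$ is present and $y=0$ otherwise. Let $t$ be the total size of the mini-batches within $\{Z,S\}$. By~\eqref{eq:e},
\[
\bar e(P)=t+2y,\quad \bar e(Q)=t+3(1-y),\quad \bar e(R)=5+t+2y,\quad \lambda=s(\beta)+t+2y,
\]
and hence $\varphi=20+12t-y+\bar e(S)+s(\beta)$. The file $S$ is serviced within the gadget, and every mini-batch services its last file. This leaves six possibilities.
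\begin{center}
\begin{tabular}{llcccc}
\toprule
$\beta$ & mini-batches within $\{Z,S\}$ & $s(\beta)$ & $t$ & $\bar e(S)$ & $\varphi$\\
\midrule
$(P,S)$ & none & 22 & 0 & $20+2y$ & $62+y$\\
$(P,S)$ & $(Z,Z)$ & 22 & 1 & $21+2y$ & $75+y$\\
$(P,Z)$ & $(S,S)$ & 20 & 2 & 0 & $64-y$\\
$(P,R)$ & $(S,S)$ & 19 & 2 & 0 & $63-y$\\
$(P,R)$ & $(Z,Z),\ (S,S)$ & 19 & 3 & 0 & $75-y$\\
$(P,R)$ & $(Z,S)$ & 19 & 3 & 1 & $76-y$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\varphi\ge62$. Equality holds exactly in the first row with $y=0$ and in the fourth row with $y=1$, which are the two configurations used in $\cB_x$. Once every gadget is in one of them, there is only one canonical choice for the mini-batch that starts at $D$.
\end{proof}

\begin{lemma}\label{lem:secondary}
For every $x\in\{0,1\}^q$, we have $U(\cB_x)=U(\cB_0)-5T^2+5\bigl(\sum_ia_ix_i-T\bigr)^2$.
\end{lemma}
\begin{proof}
Put $z_i=a_ix_i$ and $Y=\sum_iz_i$. The mini-batches that start in gadgets $i+1,\dots,q$ have total size $\Lambda_i=\sum_{j>i}(22a_j+z_j)$. If $x_i=0$, then $e(Z_i)=19a_i+\Lambda_i$. If $x_i=1$, then $Z_i$ is serviced by the mini-batch that starts at $D$, and $e(Z_i)=l(P_i)+19a_i+\Lambda_0$. In both cases,
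\[
e(Z_i)=19a_i+\Lambda_i+x_i\Bigl(l(P_i)+22A_i+\sum_{j\le i}z_j\Bigr).
\]
We multiply by $2a_i$ and sum over $i$, using the identities
\[
\sum_ia_i\sum_{j>i}z_j=\sum_j(A_j-a_j)z_j,\qquad 2\sum_i\sum_{j\le i}z_iz_j=Y^2+\sum_ia_iz_i.
\]
For a constant $\gamma$ that does not depend on $x$, this gives
\[
\sum_i2a_ie(Z_i)=\gamma+Y^2+\sum_i\bigl(2l(P_i)+46A_i-a_i\bigr)z_i=\gamma+Y^2-2TY+\sum_ic_iz_i.
\]
The formulas in the proof of Lemma~\ref{lem:primary}, with $y=x_i$, give $e(Q_i)-e(P_i)=3a_i-5z_i$. Therefore
\[
U(\cB_x)=\sum_i10a_ie(Z_i)+\sum_ic_i(3a_i-5z_i)=U(\cB_0)+5(Y^2-2TY).\qedhere
\]
\end{proof}

By Proposition~\ref{prop:canonical} and Lemma~\ref{lem:primary}, some $\cB_x$ is optimal. By~\eqref{eq:split} and Lemma~\ref{lem:secondary},
\[
\OPT=v(\cB_0)-10T^2+10\min_{x\in\{0,1\}^q}\Bigl(\sum_ia_ix_i-T\Bigr)^2.
\]
The number $v(\cB_0)-10T^2$ can be computed in polynomial time, and $\OPT$ is at most this number if and only if the Subset Sum instance has a solution.
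\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:hard} cannot be extended to unary weights, by \citet{HSS22}. Nor can it be extended to unary sizes or to a fixed number of distinct sizes, by Theorem~\ref{thm:exact}.

\subsection{Extensions with release times or random requests}

In the stochastic problem of \citet{CCV21}, each file is requested with a given probability. One seeks an order for reading all files that minimizes the sum of the response times weighted by these probabilities.

\begin{corollary}
\LTSPR with binary weights is NP-hard even if all release times are zero. The stochastic problem is NP-hard for rational probabilities written in binary.
\end{corollary}
\begin{proof}
The first claim restates Theorem~\ref{thm:hard}. For the second, divide all weights by the largest one. Files of probability zero can be read last, so the optimum is divided by the same number.
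\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the weighted Linear Tape Scheduling Problem is NP-complete without release times. The hardness is weak, and it requires both large weights and large sizes. For every fixed $\eps$, a schedule within a factor $1+\eps$ of the optimum can nevertheless be found with a linear number of arithmetic operations.

Our results are theoretical, and we report no experiments. The dependence on $\eps$ in Theorem~\ref{thm:scheme} is too large for use in a tape drive, and reducing it is a natural next step. It would also be interesting to know whether the exact algorithms for unit weights can be made faster than quartic, and whether a linear-time scheme exists when changes of direction are penalized or the tape has several tracks.

\begin{thebibliography}{11}

\bibitem[Afrati et~al.(1986)]{Afrati86}
F.~Afrati, S.~Cosmadakis, C.~H. Papadimitriou, G.~Papageorgiou, and N.~Papakostantinou.
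The complexity of the travelling repairman problem.
\emph{RAIRO Theoretical Informatics and Applications}, 20(1):79--87, 1986.

\bibitem[Badics and Boros(1998)]{BB98}
T.~Badics and E.~Boros.
Minimization of half-products.
\emph{Mathematics of Operations Research}, 23(3):649--660, 1998.

\bibitem[Blum et~al.(1973)]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7(4):448--461, 1973.

\bibitem[Cardonha and Villa~Real(2016)]{CV16}
C.~Cardonha and L.~C. Villa~Real.
Online algorithms for the linear tape scheduling problem.
In \emph{Proceedings of ICAPS}, 2016.

\bibitem[Cardonha and Villa~Real(2018)]{CV18}
C.~Cardonha and L.~C. Villa~Real.
Theoretical and practical aspects of the linear tape scheduling problem.
arXiv:1810.09005, 2018.

\bibitem[Cardonha et~al.(2021)]{CCV21}
C.~Cardonha, A.~A. Cire, and L.~C. Villa~Real.
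On approximate sequencing policies for linear storage devices.
arXiv:2112.07018, 2021.

\bibitem[de~Paepe et~al.(2004)]{Paepe04}
W.~E. de~Paepe, J.~K. Lenstra, J.~Sgall, R.~A. Sitters, and L.~Stougie.
Computer-aided complexity classification of dial-a-ride problems.
\emph{INFORMS Journal on Computing}, 16(2):120--132, 2004.

\bibitem[Honor\'e et~al.(2022)]{HSS22}
V.~Honor\'e, B.~Simon, and F.~Suter.
An exact algorithm for the linear tape scheduling problem.
In \emph{Proceedings of ICAPS}, pages 151--159, 2022. arXiv:2112.09384.

\bibitem[Ibarra and Kim(1975)]{IK75}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset problems.
\emph{Journal of the ACM}, 22(4):463--468, 1975.

\bibitem[Sitters(2013)]{Sitters13}
R.~Sitters.
Polynomial time approximation schemes for the traveling repairman and other minimum latency problems.
arXiv:1307.4289, 2013.

\bibitem[Skachkov and Dorn(2026)]{SD26}
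D.~Skachkov and Y.~Dorn.
An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension.
arXiv:2611.15425, 2026.

\end{thebibliography}

\end{document}
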